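\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Condition}[Theorem]{Condition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Matching Bounds in the Smoothed Analysis of the Conjugate Gradient Algorithm under Nearly Square Wishart Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conjugate gradient algorithm, in exact arithmetic, on $A+\sigma^2H$. Here $0\le A\le I$ is arbitrary and $H$ is a normalized $N\times N$ real or complex Wishart matrix with $N+\alpha$ degrees of freedom. We assume that $N^\eta\le\alpha\le N^{1-\eta}$ and $\sigma\ge N^{-1+\eta}$ for a fixed $\eta>0$, and that the tolerance is $e^{-L}$ with $L\to\infty$ and $L\le N^{o(1)}$. For the worst $A$, the expected halting time in the weighted (energy) norm is then of order
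\[
\frac{NL}{\alpha}+\min\Big\{\sqrt{NL/\sigma},\ \frac{NL}{\sigma\alpha}\Big\}.
\]
We determine the leading constant, except in the window $\sigma\asymp1$, $\alpha^2\asymp NL$, where our bounds differ by a factor of at most $5/4$. In the scaling of Menon and Trogdon (2016), where $\sigma$ is fixed and $\alpha=O(\sqrt N)$, the answer is asymptotic to $2NL/\alpha$ in both the weighted and the $\ell^2$ norm. This removes from their estimates the dependence on $\sigma$ and, for the $\ell^2$ norm, a $\log N$ term.
\end{abstract}

\section{Introduction}

The iteration count of the conjugate gradient algorithm is usually estimated through the condition number. Menon and Trogdon \cite{MT} took this route in their smoothed analysis of the algorithm. They perturbed a deterministic positive semi-definite matrix by a nearly square Wishart matrix and bounded all moments of the halting time. Their experiments showed much faster convergence than their theorem predicts when the deterministic matrix has a nontrivial spectrum.

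In this paper we improve their upper bounds and prove matching lower bounds. The improvement rests on a trade-off. If the deterministic matrix has few large eigenvalues, the algorithm removes them at the cost of one step each. If it has many, they push the \emph{smallest} eigenvalue of the perturbed matrix away from zero. In the scaling of \cite{MT}, and as the tolerance tends to zero, it follows that no deterministic matrix is asymptotically harder than the zero matrix. We first recall the algorithm and the earlier work, and then state the result.

\subsection{The conjugate gradient algorithm}

Let $M>0$ be an $N\times N$ matrix and $b$ a unit vector, and put $\|u\|_{w^{-1}}^2=u^*M^{-1}u$. We apply the algorithm \cite{HS} to $Mx=b$ in exact arithmetic, with $x_0=0$. Its $k$th residual $r_k$ minimizes $\|p(M)b\|_{w^{-1}}$ over polynomials with $\deg p\le k$ and $p(0)=1$. The residuals are mutually orthogonal in $\ell^2$, and $r_N=0$. As in \cite{MT}, the halting times for $0<\epsilon<1$ are
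\[
\tau_\epsilon(M,b)=\min\{k:\|r_{k+1}\|_{\ell^2}\le\epsilon\},\qquad
\tau_{w,\epsilon}(M,b)=\min\{k:\|r_{k+1}\|_{w^{-1}}\le\epsilon\|r_0\|_{w^{-1}}\}.
\]
Both are less than $N$, and neither changes when $M$ is multiplied by a positive number.

\subsection{Smoothed analysis}

Smoothed analysis, due to Spielman and Teng \cite{ST}, measures the expected cost on a random perturbation of the worst input. Let $X$ be an $N\times(N+\alpha)$ matrix of iid standard real ($\beta=1$) or complex ($\beta=2$) normal variables. Put $H=XX^*/\nu$ with $\nu=4N+2\alpha+2$. For $j>0$ define
\[
S_j=\sup_{0\le A\le I}\big(\mathbb E\,\tau_\epsilon(A+\sigma^2H,b)^j\big)^{1/j},\qquad
S_{w,j}=\sup_{0\le A\le I}\big(\mathbb E\,\tau_{w,\epsilon}(A+\sigma^2H,b)^j\big)^{1/j}.
\]
Here $A$ and $b$ are deterministic, with entries in the same field as $X$. The law of $H$ is rotation invariant, so these suprema do not depend on the unit vector $b$.

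For $\beta=2$, fixed $c,\sigma,\epsilon$, and
\begin{equation}\label{e:scaling}
\alpha=\lfloor\sqrt{4c}\,N^\gamma\rfloor
\end{equation}
with $0<\gamma\le1/2$, Theorem 1.1 of \cite{MT} gives
\begin{equation}\label{e:MT}
S_{w,j}\le(1+o(1))\sqrt{\frac{1+\sigma^{-2}}{c}}\,N^{1-\gamma}\log\frac2\epsilon,\qquad
S_j=O(N^{1-\gamma}\log N).
\end{equation}
The same bounds are conjectured there for $\gamma>1/2$. When $\alpha$ is proportional to $N$, Cortild and Cartis \cite[Theorem 3.8]{CC} recently proved an expected bound of order $(1+\sigma^{-1})\log(4/\epsilon)$. Both results come from the condition number, as does the bound of B\"urgisser and Cucker \cite{BC} for Gram matrices of perturbed rectangular matrices. For general nonsymmetric systems, a small perturbation chosen independently of the input cannot reduce the cost to $o(N)$ matrix-vector products \cite{DMMM}.

More is known when there is no supremum over $A$. For $A=0$, Deift and Trogdon \cite{DT} treated well-conditioned Wishart matrices, and Paquette and Trogdon \cite{PT} found the exact law of the residuals. Ding and Trogdon \cite{DiT} showed that the condition number is pessimistic for sample covariance matrices with a fixed number of spikes. For the supremum over $A$, one must allow the number of spikes to grow with $N$.

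\subsection{The main result}

Put $L=\log(1/\epsilon)$. We let $\alpha$, $\sigma$ and $\epsilon$ depend on $N$, subject to
\begin{equation}\label{e:range}
N^\eta\le\alpha\le N^{1-\eta},\qquad \sigma\ge N^{-1+\eta},\qquad \eta\le L\le N^{o(1)},
\end{equation}
for some fixed $\eta\in(0,1/2]$. Define
\[
\varrho=\begin{cases}\dfrac{2}{\sigma\sqrt{4-\sigma^2}},&\sigma^2\le2,\\[2mm] 1,&\sigma^2\ge2,\end{cases}
\qquad
U(x,\rho)=\max_{s\ge0}\ \min\Big\{s+\frac{2Nx}{\alpha+s},\ \frac{2Nx\rho}{\alpha+s}\Big\}.
\]
Finally, define $K_0$, $K_1>0$ and $K$ by
\[
K_0=\frac{2NL}{\alpha},\qquad K_1(K_1+\alpha)=2NL\varrho,\qquad K=\max\{K_0,K_1\}.
\]
The following theorem is proved in Section \ref{s:proof}.

\begin{Theorem}\label{t:main}
Assume \eqref{e:range}, and fix $j>0$ and $\beta\in\{1,2\}$. The following hold as $N\to\infty$.
\begin{enumerate}[(1)]
\item \textbf{Halting time with the weighted norm:}
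\[
(1-o(1))K_0\le S_{w,j}\le(1+o(1))\,U(L+\log2,\varrho).
\]
\item \textbf{Halting time with the $\ell^2$ norm:} There is an absolute constant $C$ such that, for each fixed $\delta\in(0,1/2]$ and all large $N$,
\[
(1-o(1))K_0\le S_j\le(1+C\delta)\,U\Big(L+C\log\delta^{-1},\ \varrho+\frac{\varrho\log\varrho}{2L}\Big).
\]
\item \textbf{Matching bounds:} Suppose also that $\epsilon\to0$, however slowly. Then
\[
(1-o(1))K\le S_{w,j}\le\big(\tfrac54+o(1)\big)K.
\]
Moreover, $S_{w,j}=(1+o(1))K$ in each of the cases
\[
\text{\rm(a) } \varrho\alpha^2\le2NL,\qquad
\text{\rm(b) } \alpha^2/(NL)\to\infty,\qquad
\text{\rm(c) } \sigma\to0,\qquad
\text{\rm(d) } \sigma^2\ge2.
\]
If $L/\log N\to\infty$, all statements in {\rm(3)} hold for $S_j$ as well.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{c:main}
Fix $c,\sigma,j>0$ and $0<\gamma<1$, and let $\alpha$ satisfy \eqref{e:scaling}.
\begin{enumerate}[(1)]
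\item \textbf{Fixed tolerance:} For fixed $\epsilon\in(0,1)$, both $S_j$ and $S_{w,j}$ are of order $N^{1-\gamma}$. If $\gamma<1/2$, then, with $C$ absolute,
\[
L-o(1)\le\frac{\sqrt c\,S_{w,j}}{N^{1-\gamma}}\le L+\log2+o(1),\qquad
L-o(1)\le\frac{\sqrt c\,S_j}{N^{1-\gamma}}\le L+C\log(2+L)+o(1).
\]
\item \textbf{Vanishing tolerance:} If $L\to\infty$ and $L\le N^{o(1)}$, then
\[
S_j\sim S_{w,j}\sim\frac{N^{1-\gamma}L}{\sqrt c}\quad(\gamma\le\tfrac12),\qquad
S_{w,j}\sim\varrho\,\frac{N^{1-\gamma}L}{\sqrt c}\quad(\gamma>\tfrac12).
\]
\end{enumerate}
\end{Corollary}

\begin{Remark}
We have $U(x,\varrho)\le2Nx\varrho/\alpha$ and $\varrho^2<1+\sigma^{-2}$. Thus Theorem \ref{t:main} strictly improves both bounds in \eqref{e:MT} for all fixed $c,\sigma>0$ and $\epsilon\in(0,1)$. It also proves them for $1/2<\gamma<1$.
\end{Remark}

\begin{Remark}
The gain is largest for small noise. If $\sigma=N^{-\zeta}$ with $0\le\zeta<1$, the bound from the condition number is $N^{1-\gamma+\zeta+o(1)}$. This exceeds $N$ once $\zeta>\gamma$. By Theorem \ref{t:main}(3), the exponent of $S_{w,j}$ as $\epsilon\to0$ is
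\[
\max\big\{1-\gamma,\ \min\{(1+\zeta)/2,\ 1-\gamma+\zeta\}\big\}<1.
\]
\end{Remark}

\begin{Remark}
We give no analogue of the estimate on successive residuals in \cite[Theorem 1.1(3)]{MT}. In the $\ell^2$ norm a single step need not contract. Take $A=e_1e_1^*$ and $|b_1|^2=t$, and put $u=\sigma^2/4$ and $M=A+\sigma^2H$. The law of large numbers gives
\[
\|r_1\|_{\ell^2}^2=\frac{\|Mb\|_{\ell^2}^2}{(b^*Mb)^2}-1\longrightarrow\frac{t-t^2+u^2}{(t+u)^2},
\]
and the limit exceeds $1$ when $0<t<1/2-u$.
\end{Remark}

\subsection{The accuracy of the estimates}

Three gaps remain. We do not determine the leading constant throughout the window $\sigma\asymp1$, $\alpha^2\asymp NL$. For fixed $\epsilon$ we obtain bounds, not a limit. For the $\ell^2$ norm, the lower bound $K_1$ is proved only when $L/\log N\to\infty$. The endpoints $\gamma=0$ and $\gamma=1$ are outside \eqref{e:range}. Exact arithmetic is essential to our upper bounds, since rounding errors can spoil the removal of outlying eigenvalues; see \cite{MMS}.

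\section{Estimating the halting time}

\subsection{Outline of the proof}

We work with $M=\sigma^{-2}A+H$. Suppose that $\sigma^{-2}A$ has $s=o(N)$ eigenvalues above a small constant. Up to small errors, $M$ then has at most $s$ eigenvalues above $1$, none above $\varrho^2$, and none below $((\alpha+s)/4N)^2$. In other words, each large eigenvalue of $A$ acts on the lower edge like an additional column of $X$. The algorithm may either remove the $s$ outliers or treat the whole spectrum as one interval. These two options are the two terms in $U$.

The lower bound $K_0$ comes from $A=0$. For $K_1$ we choose $A$ so that $M$ has an eigenvalue near every Chebyshev extremal point of a long interval. The bulk of $H$ supplies the points below $1$, and outliers supply the rest.

This section contains the deterministic arguments. The random matrix estimates are in Section~\ref{s:laguerre}. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

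\subsection{A sufficient condition for fast convergence}

The identity $F_l(\sin^2\phi)=\sin((2l+1)\phi)/((2l+1)\sin\phi)$ defines a polynomial $F_l$ of degree $l$, with
\begin{equation}\label{e:F}
F_l(0)=1,\qquad |F_l(x)|\le\min\Big\{1,\frac1{(2l+1)\sqrt x}\Big\}\quad(0<x\le1).
\end{equation}
Part (1) of the next lemma is the classical outlier bound \cite{AL}. Part (2) uses the standard relation between conjugate gradient residuals and minimal residuals \cite{CG}.

\begin{Lemma}\label{l:upper}
Let $0<\lambda<\Lambda$. Suppose that $M\ge\lambda I$ has at most $s$ eigenvalues above $\Lambda$.
\begin{enumerate}[(1)]
\item We have $\tau_{w,\epsilon}(M,b)\le s+\frac12\sqrt{\Lambda/\lambda}\,\log(2/\epsilon)$.
\item If $0<\delta\le1/2$ and $D\ge\max\{1,\sqrt{\Lambda\lambda}\,b^*M^{-1}b\}$, then
\[
\tau_\epsilon(M,b)\le(1+\delta)\Big(s+1+\frac12\sqrt{\Lambda/\lambda}\,\log\frac{4\sqrt D}{\delta\epsilon}\Big).
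\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For $k\ge s$, take the Chebyshev polynomial of degree $k-s$ for $[\lambda,\Lambda]$, normalized to equal $1$ at $0$. Multiply it by $1-x/y$ for each eigenvalue $y>\Lambda$. The product $p_k$ has degree at most $k$ and vanishes at these eigenvalues. On $[\lambda,\Lambda]$ it satisfies $|p_k|\le2\exp(-2(k-s)\sqrt{\lambda/\Lambda})$. This proves (1).

For (2), take $k=s+\lceil\frac12\sqrt{\Lambda/\lambda}\log(4\sqrt D/(\delta\epsilon))\rceil$ and $l=\lfloor\delta k\rfloor$. Then $k\ge\sqrt{\Lambda/\lambda}$ and $2l+1\ge\delta k$. By \eqref{e:F}, the polynomial $q(x)=p_k(x)F_l(x/\Lambda)$ satisfies
\[
\|q(M)b\|_{\ell^2}^2\le\frac{\delta^2\epsilon^2}{4D}\cdot\frac{\Lambda}{\delta^2k^2}\,b^*M^{-1}b\le\frac{\epsilon^2}{4k}.
\]
Suppose that $\|r_i\|_{\ell^2}>\epsilon$ for all $i\le k+l$. These residuals are orthogonal and nonzero, so their polynomials form a basis of the polynomials of degree at most $k+l$. Hence $q(M)b=\sum c_ir_i$ with $\sum c_i=q(0)=1$. The Cauchy--Schwarz inequality gives
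\[
1\le\|q(M)b\|_{\ell^2}^2\sum_{i=0}^{k+l}\|r_i\|_{\ell^2}^{-2}\le\frac{k+l+1}{4k}<1,
\]
a contradiction. Thus $\tau_\epsilon<k+l\le(1+\delta)k$.
\end{proof}

The function $U$ is nondecreasing in both variables, and $U(tx,t'\rho)\le tt'U(x,\rho)$ for $t,t'\ge1$. We also need its value.

\begin{Lemma}\label{l:U}
Let $x>0$ and $\rho\ge1$. If $\rho\alpha^2\le2Nx$ or $\rho=1$, then $U(x,\rho)=2Nx/\alpha$. Moreover,
\[
K\le U(L,\varrho)\le\tfrac54K,\qquad
\big(1-\min\{1/\varrho,\ 2NL/\alpha^2\}\big)\,U(L,\varrho)\le K.
\]
\end{Lemma}

\begin{proof}
The first function of $s$ in the definition of $U$ is convex, and the second is decreasing. The first is at most the second exactly when $s\le s_*$, where $s_*(\alpha+s_*)=2Nx(\rho-1)$. The maximum is therefore attained at $0$ or at $s_*$. The common value $k$ at $s_*$ satisfies $s_*=(1-1/\rho)k$, so
\begin{equation}\label{e:U}
U(x,\rho)=\max\{2Nx/\alpha,\ k\},\qquad k\big(\alpha+(1-1/\rho)k\big)=2Nx\rho.
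\end{equation}
Substituting $2Nx/\alpha$ for $k$ shows that $k\le2Nx/\alpha$ if and only if $(\rho-1)(2Nx-\rho\alpha^2)\ge0$. This proves the first claim.

Now let $(x,\rho)=(L,\varrho)$. Clearly $k\ge K_1$. Also
\[
K_1(\alpha+K_1)=(1-\vartheta)k(\alpha+k),\qquad
\vartheta=\frac{k}{\varrho(\alpha+k)}\le\min\Big\{\frac1\varrho,\frac{2NL}{\alpha^2}\Big\}.
\]
Hence $(1-\vartheta)k\le K_1$, which gives the last inequality of the lemma.

Finally, put $u=\alpha K/(2NL)$ and $v=K^2/(2NL)$. Then $u\ge1$, $v\ge0$ and $u+v\ge\varrho$. By \eqref{e:U}, the bound $k\le\frac54K$ is equivalent to
\[
\tfrac54u+\tfrac{25}{16}(1-1/\varrho)v-\varrho\ge0.
\]
It suffices to check this at the vertices $(\varrho,0)$ and $(1,\varrho-1)$. There the left side equals $\varrho/4$ and $(3\varrho-5)^2/(16\varrho)$, respectively.
\end{proof}

\subsection{A sufficient condition for slow convergence}

It is classical that the Chebyshev bound is attained when the eigenvalues are the Chebyshev extremal points and $b$ is chosen suitably; see \cite{G79}. We need a version that tolerates displacements much larger than the spacing of the points, and a vector $b$ that is not adapted to $M$.

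From now on put $\omega=N^{-\eta/100}$. Let an integer $n\le N$ and numbers $\lambda,\Lambda$ satisfy
\begin{equation}\label{e:par}
N^{-2}\le\lambda\le\Lambda/4,\qquad \Lambda\le N^2,\qquad L_*:=2n\sqrt{\lambda/\Lambda}\ge1.
\end{equation}
For $0\le i\le n$ define
\begin{gather*}
\xi_i=\lambda+(\Lambda-\lambda)\sin^2\frac{\pi i}{2n},\qquad v_i=L_*+i,\\
\omega_i=10\omega+10^{-3}v_i^{-2},\qquad I_i=[(1-\omega_i)\xi_i,\ (1+\omega_i)\xi_i].
\end{gather*}
The formula $\sin^2a-\sin^2a'=\sin(a-a')\sin(a+a')$ gives $|\xi_i-\xi_k|\ge\frac34\Lambda(i-k)^2/n^2$. Together with $u\le\sin(\pi u/2)\le\pi u/2$ on $[0,1]$, this yields
\begin{equation}\label{e:xi}
\frac{\Lambda v_i^2}{8n^2}\le\xi_i\le\frac{3\Lambda v_i^2}{n^2}\le12\lambda v_i^2,\qquad
\frac{\xi_i}{|\xi_i-\xi_k|}\le\frac{4v_i^2}{(i-k)^2}\quad(k\ne i).
\end{equation}
Let $\mu$ be the spectral measure of $(M,b)$, so that $b^*\phi(M)b=\int\phi\,d\mu$.

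\begin{Condition}\label{cond}
The pair $(M,b)$ has the following properties, for some constant $C_1\ge1$.
\begin{enumerate}[(a)]
\item The eigenvalues of $M$ are at least $N^{-25}$ apart, and each has $\mu$-mass at least $N^{-6}$.
\item There are distinct eigenvalues $y_0,\dots,y_n$ with $y_i\in I_i$.
\item $b^*M^{-1}b\le C_1\lambda^{-1/2}$, and $\mu(I_i)\ge C_1^{-1}v_i^{-6}\sqrt{\xi_i}$ whenever $v_i\le\omega^{-1/4}$.
\end{enumerate}
\end{Condition}

\begin{Lemma}\label{l:lower}
Assume \eqref{e:par} and Condition \ref{cond}, and let $0<\delta<1$. There are $c_1>0$ and $N_0$, depending only on $\delta,\eta,C_1$, such that for $N\ge N_0$ and all $k\le(1-\delta)n$,
\[
\frac{\|r_k\|_{w^{-1}}}{\|r_0\|_{w^{-1}}}\ge c_1\Theta^{-n},\qquad
\Theta=\frac{\sqrt\Lambda+\sqrt\lambda}{\sqrt\Lambda-\sqrt\lambda}.
\]
\end{Lemma}

\begin{proof}
Let $\varepsilon$ be the ratio on the left and $p$ the residual polynomial. Then $p(0)=1$, $\deg p\le(1-\delta)n$, and
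\begin{equation}\label{e:energy}
\int p(x)^2x^{-1}\,d\mu(x)\le C_1\varepsilon^2\lambda^{-1/2}.
\end{equation}

\emph{Step 1: interpolation coefficients.} For any $y_i\in I_i$ and $y_k\in I_k$, the ratio $y_i/y_k$ differs from $\xi_i/\xi_k$ by at most $2(\omega_i+\omega_k)\xi_i/\xi_k$. By \eqref{e:xi} and $v_i^2\le2v_k^2+2(i-k)^2$,
\begin{equation}\label{e:Delta}
\frac{|1-y_i/y_k|}{|1-\xi_i/\xi_k|}\ge1-\Delta_{ik},\qquad
\Delta_{ik}=\frac{160\,\omega v_i^2}{(i-k)^2}+\frac1{40}\Big(\frac1{(i-k)^2}+\frac1{v_k^2}\Big).
\end{equation}
Put $J_i=20\sqrt\omega\,v_i$. For $|i-k|\ge J_i$ we have $\Delta_{ik}\le1/2$, and these $\Delta_{ik}$ sum to at most $C(1+J_i)$. There are at most $2J_i$ other indices $k\ne i$. If the $y_k$ are distinct eigenvalues, then for these indices the ratio in \eqref{e:Delta} is at least $\frac12N^{-27}$, by (a).

The Chebyshev polynomial $T_n\big(\frac{\Lambda+\lambda-2x}{\Lambda-\lambda}\big)$ equals $(-1)^i$ at $\xi_i$. Evaluating its Lagrange interpolation formula at $0$ gives
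\[
\sum_i\prod_{k\ne i}|1-\xi_i/\xi_k|^{-1}=T_n\Big(\frac{\Lambda+\lambda}{\Lambda-\lambda}\Big)\le\Theta^n.
\]
Therefore, for any choice of eigenvalues as in (b),
\begin{equation}\label{e:lagr}
\prod_{k\ne i}|1-y_i/y_k|^{-1}\le C\Theta^n\exp(CJ_i\log N).
\end{equation}

\emph{Step 2: values of $p$.} Suppose that $v_i\le\omega^{-1/4}$. Then $J_i<1$, so by \eqref{e:Delta} the interval $I_i$ meets no other $I_k$. We may thus take $y_i$ to minimize $|p|$ among the eigenvalues in $I_i$ without violating (b). Now \eqref{e:energy}, (c) and \eqref{e:xi} give
\[
p(y_i)^2\le2C_1^2\varepsilon^2v_i^6\sqrt{\xi_i/\lambda}\le8C_1^2\varepsilon^2v_i^7.
\]
If instead $v_i>\omega^{-1/4}=N^{\eta/400}$, then \eqref{e:energy} and (a) give $p(y_i)^2\le2C_1\varepsilon^2N^9$. In both cases
\begin{equation}\label{e:p}
|p(y_i)|\le3C_1\varepsilon\,v_i^{2000/\eta}.
\end{equation}

\emph{Step 3: a decaying multiplier.} We use a polynomial version of Ingham's product \cite{I}. Put
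\[
\theta=1-\frac{\eta}{400},\qquad \delta'=\delta\Big/\sum_{l\ge1}l^{-1/\theta},\qquad
h(x)=\prod_{l\ge1}F_{\lfloor\delta'nl^{-1/\theta}\rfloor}\Big(\frac{x}{2\Lambda}\Big).
\]
Since $F_0=1$, this is a polynomial of degree at most $\delta n$, and $h(0)=1$. By \eqref{e:F} and \eqref{e:xi}, the $l$th factor at $y_i$ has modulus at most $\min\{1,6l^{1/\theta}/(\delta'v_i)\}$. This is at most $1/3$ for $l\le(\delta'v_i/18)^\theta$. Hence
\begin{equation}\label{e:h}
|h(y_i)|\le3\exp\big(-(\delta'v_i/18)^\theta\big).
\end{equation}
Since $v_i\le2N$, we have $J_i\log N\le CN^{-\eta/400}(\log N)v_i^\theta=o(1)v_i^\theta$, uniformly in $i$.

The polynomial $ph$ has degree at most $n$. Interpolate it at $y_0,\dots,y_n$ and evaluate at $0$. By \eqref{e:lagr}--\eqref{e:h}, for large $N$,
\[
1\le CC_1\varepsilon\Theta^n\sum_{i}v_i^{2000/\eta}\exp\big(-\tfrac12(\delta'v_i/18)^\theta\big).
\]
The $v_i$ are at least $1$ and have unit spacing, so the sum is bounded in terms of $\delta$ and $\eta$.
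\end{proof}

\section{The Laguerre ensembles}\label{s:laguerre}

Let $0\le s\le N^{1-\eta/3}$ be an integer, and put
\[
m=N+\alpha,\qquad N'=N-s,\qquad d=m-N'=\alpha+s,\qquad \lambda_d=\Big(\frac d{4N}\Big)^2.
\]
Then $N^\eta\le d\le2N^{1-\eta/3}$. Let $X_1$ consist of the first $s$ rows of $X$, and $X_2$ of the other $N'$ rows. The blocks of $H$ are $H_{ik}=X_iX_k^*/\nu$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-a})$ for every fixed $a$, uniformly in the deterministic data. We freely intersect polynomially many such events. We use four standard facts.

\begin{enumerate}[(F1)]
\item The eigenvalues of $X_2X_2^*$ have the same joint law as those of $BB^T$, where $B$ is an $N'\times N'$ lower bidiagonal matrix \cite{DE}. Its entries $B_{ii}=f_i$ and $B_{i+1,i}=g_i$ are positive and independent, with $\beta f_i^2\sim\chi^2_{\beta(m-i+1)}$ and $\beta g_i^2\sim\chi^2_{\beta(N'-i)}$.

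\item For a fixed unit vector $u$, the variable $1/(u^*(X_2X_2^*)^{-1}u)$ has the law of the squared distance from one row of $X_2$ to the span of the others. This law is $\chi^2_{\beta(d+1)}/\beta$, so $u^*(X_2X_2^*)^{-1}u\le2/d$ w.o.p.

\item If $Q\ge0$ is an $m\times m$ matrix independent of $X_1$, then w.o.p.
\[
\|X_1QX_1^*-(\tr Q)I\|\le C\big(\sqrt d\,\|Q\|_F+d\,\|Q\|\big).
\]
This is Bernstein's inequality for $u^*X_1QX_1^*u$, with a union bound over a $1/4$-net of at most $9^{2s}\le9^{2d}$ unit vectors $u$; see \cite[Sections 2.8 and 4.4]{V}.

\item A signed sum of $l\le N$ independent variables $\log(\chi^2_{\beta k}/(\beta k))$, each with $k\ge N/2$, is $O(\sqrt{l/N}\log^2N)$ w.o.p. Indeed, each has logarithmic moment generating function $O((|t|+t^2)/N)$ for $|t|\le\sqrt N$, and one applies Markov's inequality with $t=\pm\sqrt{N/l}$.
\end{enumerate}

\subsection{Bidiagonal estimates}

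Let $T_l(f,g)$ be the $l\times l$ lower bidiagonal matrix with constant entries $f$ and $g$. Adding $g$ in the upper right corner gives a circulant matrix, whose squared singular values are
\begin{equation}\label{e:circ}
|f+ge^{2\pi\mathrm ik/l}|^2=(f-g)^2+4fg\cos^2(\pi k/l),\qquad 1\le k\le l.
\end{equation}
A rank-one change alters the number of singular values in a half-line by at most one, and in an interval by at most two.

The next lemma records coarse properties of Wishart spectra in the uniform form that we need. For the much finer fluctuations at the lower edge, see \cite{DMT,LVX}. The proof uses three known devices: inverting the bidiagonal model \cite{RR}, freezing slowly varying coefficients \cite{KV}, and rescaling a bidiagonal matrix by diagonal matrices \cite{DK}.

\begin{Lemma}\label{l:wishart}
Each of the following holds w.o.p.
\begin{enumerate}[(1)]
\item $\lambda_{\min}(H_{22})\ge(1-\omega)\lambda_d$.
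\item $\|H_{22}\|\le1+\omega/2$ and, uniformly for $z\ge1+\omega$,
\[
\nu^{-1}\tr\big[z(z-H_{22})^{-1}\big]=\tfrac12\big(z-\sqrt{z^2-z}\big)+o(\omega).
\]
\item Given $t\in[\omega,1]$ and $[x,(1+t)x]\subset[\lambda_d,1]$, the matrix $H_{22}$ has at least $C^{-1}Nt^3\sqrt x$ eigenvalues in $[(1+t/4)x,(1+3t/4)x]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Let $p=\lfloor\sqrt d\rfloor$. The moments of the chi-square law give
\[
\mathbb Ef_i^{-2p}\le(m-i+1-2p)^{-p},\qquad \mathbb Eg_i^{2p}\le(N'-i+2p)^p.
\]
Let $\bar B$ be lower bidiagonal, with $\bar B_{ii}=\sqrt{m-i+1-2p}$ and $\bar B_{i+1,i}=-\sqrt{N'-i+2p}$. For $i\ge k$ we have $|(B^{-1})_{ik}|=f_i^{-1}\prod_{l=k}^{i-1}g_l/f_l$. The factors are independent, so this variable has $L^{2p}$ norm at most $(\bar B^{-1})_{ik}$. Expanding the trace and applying H\"older's inequality to each product of $2p$ entries gives
\[
\mathbb E\tr(BB^T)^{-p}\le\tr(\bar B\bar B^T)^{-p}\le N\|\bar B^{-1}\|^{2p}.
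\]
Each diagonal entry of $\bar B$ exceeds the modulus of either adjacent subdiagonal entry by at least $\kappa=(d-4p)/(2\sqrt m)$. Thus $u^T\bar Bu\ge\kappa\|u\|^2$ for real $u$, and $\|\bar B^{-1}\|\le1/\kappa$. For large $N$ we have $\kappa^2/\nu\ge(1-\omega/2)\lambda_d$. By Markov's inequality, (1) fails with probability at most $Ne^{-\omega p/2}$.

(2) By concentration of chi variables, $f_i$ and $g_i$ equal $\sqrt{N-i}+O(\sqrt d)$ for all $i$, w.o.p. Hence $\|B\|/\sqrt\nu\le1+O(N^{-\eta/6})$, which gives the norm bound.

Cut $B/\sqrt\nu$ into diagonal blocks of length $\lceil\sqrt N\rceil$, the last possibly shorter, by deleting subdiagonal entries. This is a change of rank $O(\sqrt N)$. In the block starting at index $i$, replace all nonzero entries by $\frac12\sqrt{1-i/N}$. This is a change of norm $O(N^{-\eta/6})$. All these matrices obey the same norm bound. On that range, $u\mapsto z/(z-u^2)$ is increasing and bounded by $C/\omega$, with derivative at most $C/\omega^2$. By \eqref{e:circ} and a Riemann sum approximation,
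\[
\frac1N\tr\big[z(z-H_{22})^{-1}\big]=\int_0^1\!\!\int_0^1\frac{z\,du\,dv}{z-v\cos^2\pi u}+O(\omega^{-2}N^{-\eta/6}).
\]
The integral equals $\int_0^1\sqrt{z/(z-v)}\,dv=2(z-\sqrt{z^2-z})$, and the error is $o(\omega)$. Since $\nu=4N(1+O(N^{-\eta}))$, the claim follows.

(3) Put $l=\lceil C_0/(t\sqrt x)\rceil$ and $q=\lfloor c_0t^2N/l\rfloor$. The absolute constant $C_0$ will be chosen large, and then $c_0$ small. From $\sqrt x\ge d/(4N)$ we get $l/N\le8C_0/(td)$. Since $t^3d\to\infty$, also $q\to\infty$.

Let $T=T_l(\sqrt m,\sqrt{N'})/\sqrt\nu$. For its circulant version, the numbers \eqref{e:circ} are
\[
(1+O(d/N))\lambda_d+(1+O(d/N))\cos^2(\pi k/l),
\]
where $d/N=o(t)$. Their square roots change by at most $\pi/l$ when $k$ increases by one. For $C_0$ large, at least $10$ of these numbers therefore lie in $[(1+t/3)x,(1+2t/3)x]$. So do at least $8$ squared singular values of $T$.

Delete $q$ subdiagonal entries of $B/\sqrt\nu$ to split off $q$ initial blocks of length $l$. Write $f_i=\sqrt m\,e^{\zeta_i}$ and $g_i=\sqrt{N'}e^{\zeta_i'}$. Each block equals $D_1TD_2$, where $D_1$ and $D_2$ are diagonal with
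\[
\log(D_1)_{ii}=\sum_{k<i}(\zeta_k'-\zeta_k),\qquad \log(D_2)_{ii}=\zeta_i-\log(D_1)_{ii},
\]
and the sum runs within the block. For $k\le ql\le c_0t^2N$,
\[
\log\frac{m-k+1}{m}=O(c_0t^2),\qquad
\log\frac{(N'-k)\,m}{N'(m-k+1)}=O\Big(\frac{c_0t^2d+1}{N}\Big).
\]
By (F4), the logarithms of all diagonal entries of $D_1$ and $D_2$ are w.o.p.
\[
O(C_0c_0t)+O\big(\sqrt{l/N}\log^2N\big)=O(C_0c_0t)+o(t).
\]
For $c_0$ small they are at most $t/200$ in modulus. The squared singular values of each block are then within a factor $e^{\pm t/50}$ of those of $T$, and at least $8$ of them lie in $[(1+t/4)x,(1+3t/4)x]$. After restoring the deleted entries, this interval contains at least $8q-2q\ge C^{-1}Nt^3\sqrt x$ eigenvalues.
\end{proof}

\subsection{The spectrum of the perturbed matrix}

For $a\ge1/2$ and $z\ge1$ put
\[
\psi(a)=\frac{4a^2}{4a-1},\qquad \psi^{-1}(z)=\frac{z+\sqrt{z^2-z}}2.
\]
Then $(\psi^{-1})'\ge1$ and $\varrho^2=\psi(\max\{\sigma^{-2},1/2\})\ge\sigma^{-2}$. For perturbations of fixed rank, $\psi$ is the known location of the outliers \cite{BN}. The threshold $a=1/2$, that is $\sigma^2=2$, is a transition of the type found in \cite{BBP}.

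\begin{Lemma}\label{l:spiked}
Fix $\delta\in(0,1/2]$. Let $A_1=\diag(a_1,\dots,a_s)$ with $a_1\ge\dots\ge a_s\ge\delta$, and let $M=(A_1\oplus0)+H$. Each of the following holds w.o.p.
\begin{enumerate}[(1)]
\item $\lambda_{\min}(M)\ge(1-2\omega)\lambda_d$, and $b^*M^{-1}b\le C\delta^{-1}\lambda_d^{-1/2}$ for a given unit vector $b$.
\item Given $t\in[\omega,1]$ and $[x,(1+t)x]\subset[\lambda_d,1]$, the matrix $M$ has at least $C^{-1}Nt^3\sqrt x$ eigenvalues in $[x,(1+t)x]$.
\item If $a_s\ge1/2$, then for $l\le s$ the $l$th largest eigenvalue of $M$ is at most $\psi(a_l)+\omega$. It is at least $\psi(a_l)-\omega$ if $\psi(a_l)\ge1+2\omega$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Put $Y=H_{22}^{-1}H_{21}$ and $\Sigma=A_1+H_{11}-H_{12}Y$. Since $H\ge0$, we have $\Sigma\ge\delta I$. Block inversion gives
\[
M^{-1}=(0\oplus H_{22}^{-1})+E,\qquad
E=\begin{pmatrix}I\\-Y\end{pmatrix}\Sigma^{-1}\begin{pmatrix}I&-Y^*\end{pmatrix}\ge0.
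\]
Here $Y^*Y=X_1QX_1^*$ with $Q=X_2^*(X_2X_2^*)^{-2}X_2$. The nonzero eigenvalues of $Q$ are those of $(X_2X_2^*)^{-1}$. Thus $\tr Q\le2N/d$ by (F2), and $\|Q\|\le5N/d^2$ by Lemma \ref{l:wishart}(1). Using $\|Q\|_F^2\le\|Q\|\tr Q$ in (F3), we get $\|Y\|^2\le CN/d$. Hence
\begin{equation}\label{e:E}
\|E\|\le C\delta^{-1}\lambda_d^{-1/2}=o(\omega/\lambda_d).
\end{equation}
The two claims follow from \eqref{e:E}, combined with Lemma \ref{l:wishart}(1) and (F2), respectively.

(2) We transfer Lemma \ref{l:wishart}(3) to $M$, using $\lambda_d\le N^{-2\eta/3}$. Suppose first that $x\le\lambda_d^{3/4}$. Let $y$ and $y'$ be the $k$th smallest eigenvalues of $H_{22}$ and $M$. Weyl's inequality gives $0\le1/y'-1/y\le\|E\|$. For $y\le2x$ it follows that
\[
0\le1-y'/y\le y\|E\|\le C\delta^{-1}\lambda_d^{1/4}=o(t).
\]
So every eigenvalue counted in Lemma \ref{l:wishart}(3) yields one of $M$ in $[x,(1+t)x]$.

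If $x>\lambda_d^{3/4}$, Cauchy interlacing shows that the counts for $H_{22}$ and $M$ differ by at most $2s$. This is negligible, because $s\le4N\lambda_d^{1/2}\le4N\sqrt x\,\lambda_d^{1/8}=o(Nt^3\sqrt x)$.

(3) Fix $z\ge1+\omega$, so that $H_{22}-z<0$. The number of eigenvalues of $M$ above $z$ equals the number of positive eigenvalues of the Schur complement
\[
A_1+H_{11}-z+H_{12}(z-H_{22})^{-1}H_{21}=A_1-z+X_1Q_zX_1^*,\qquad
Q_z=\frac z\nu\Big(z-\frac{X_2^*X_2}\nu\Big)^{-1}.
\]
By Lemma \ref{l:wishart}(2), we have $\|Q_z\|\le C/(N\omega)$ and
\[
\tr Q_z=d/\nu+\nu^{-1}\tr\big[z(z-H_{22})^{-1}\big]=z-\psi^{-1}(z)+o(\omega).
\]
The error in (F3) is $O(\omega^{-1}\sqrt{d/N})=o(\omega)$. Thus the Schur complement equals $A_1-\psi^{-1}(z)I$, up to an error of norm $o(\omega)$.

Now use $(\psi^{-1})'\ge1$. At $z=\psi(a_l)+\omega$ the Schur complement has at most $l-1$ positive eigenvalues. At $z=\psi(a_l)-\omega$, provided this is at least $1+\omega$, it has at least $l$.
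\end{proof}

\subsection{Proof of the main result}\label{s:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{e:range} we have $\varrho\le\sqrt2N^{1-\eta}$. Using $K_1\le\sqrt{2NL\varrho}$ and $K_1=2NL\varrho/(\alpha+K_1)$, we obtain
\begin{equation}\label{e:K1}
\varrho N^{\eta/2-o(1)}\le K_1\le N^{1-\eta/2+o(1)}.
\end{equation}

\medskip\noindent\textbf{Upper bounds.}
Fix $\delta\in(0,1/2]$ and put $M=\sigma^{-2}A+H$. By invariance we may assume that $A$ is diagonal with nonincreasing entries. Let $s_0$ be the number of entries of $\sigma^{-2}A$ above $\delta$. Put $s=\min\{s_0,\lfloor N^{1-\eta/3}\rfloor\}$, and let $P$ project onto the first $s$ coordinates.

Since $M\ge\delta P+H$, Lemma \ref{l:spiked}(1) shows that w.o.p.\ we may use Lemma \ref{l:upper} with $\lambda=(1-\delta)\lambda_d$ and $D=C\delta^{-1}\sqrt\Lambda$, for $\Lambda\ge1$. With these choices,
\[
\frac12\sqrt{\frac\Lambda\lambda}\le(1+C\delta)\frac{2N\sqrt\Lambda}{\alpha+s},\qquad
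\log\frac{4\sqrt D}{\delta\epsilon}\le L+C\log\delta^{-1}+\frac14\log\Lambda.
\]

Suppose that $s<s_0$. By Lemma \ref{l:wishart}(2), applied to $H$ itself, $\|M\|\le\sigma^{-2}+2\le3\varrho^2$. Lemma \ref{l:upper} with $\Lambda=3\varrho^2$ and no outliers bounds both halting times by $\varrho N^{\eta/3+o(1)}$. By \eqref{e:K1} and Lemma \ref{l:U}, this is $o(U(L,\varrho))$.

Suppose that $s=s_0$. Then $M\le\delta I+aP+H$ with $a=\max\{\sigma^{-2},1/2\}$. Since $\|H\|\le1+\omega$, the matrix $M$ has at most $s$ eigenvalues above $1+2\delta$. By Lemma \ref{l:spiked}(3), it has none above $(1+2\delta)\varrho^2$. Apply Lemma \ref{l:upper} with each of these two values of $\Lambda$. Writing $L_\delta=L+C\log\delta^{-1}$, we get w.o.p.
\begin{align*}
\tau_{w,\epsilon}&\le(1+C\delta)\min\Big\{s+\frac{2N(L+\log2)}{\alpha+s},\ \frac{2N(L+\log2)\varrho}{\alpha+s}\Big\},\\
\tau_\epsilon&\le2+(1+C\delta)\min\Big\{s+\frac{2NL_\delta}{\alpha+s},\ \frac{2N(L_\delta+\frac12\log\varrho)\varrho}{\alpha+s}\Big\}.
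\end{align*}
The two minima are at most the values of $U$ in parts (1) and (2). These values tend to infinity, so the additive $2$ is negligible. All probabilities are uniform in $A$ and $b$. The halting times are less than $N$, so the exceptional event contributes $o(1)$ to the $j$th moments. This proves the upper bound in (2). Letting $\delta\to0$ gives the upper bound in (1).

\medskip\noindent\textbf{The lower bound $K_0$.}
Take $A=0$. By \cite[Theorem 1.2(a)]{PT}, for $k<N$ the norm $\|r_k\|_{\ell^2}$ has the law of $\prod_{i\le k}g_i/f_i$, with $f_i,g_i$ as in (F1) for $s=0$. By the same theorem, $\|r_k\|_{w^{-1}}$ has the law of this product times an independent factor $(\beta\nu/\chi^2_{\beta(\alpha+1)})^{1/2}$. That factor is $(1+o(1))\sqrt{\nu/\alpha}$ w.o.p.

Since $K_0\le N^{1-\eta+o(1)}$, fact (F4) shows that w.o.p., for all $k\le K_0$ and in either norm,
\[
\log\frac{\|r_k\|}{\|r_0\|}=\frac12\sum_{i=1}^k\log\frac{N-i}{m-i+1}+o(1)=-(1+o(1))\frac{\alpha k}{2N}+o(1).
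\]
For fixed $\delta>0$ and $k\le(1-\delta)K_0$, this exceeds $-L$. The lower bounds in (1) and (2) follow.

\medskip\noindent\textbf{The lower bound $K_1$.}
Assume now that $L\to\infty$, and fix $\delta\in(0,1/4]$. If $\varrho\le1+\delta$, then $K_1\le(1+\delta)K_0$ and the previous step suffices. So let $\varrho>1+\delta$, and put
\[
\Lambda=\frac{\varrho^2}{1+\delta}>1,\qquad n=\lfloor(1-\delta)K_1\rfloor,\qquad s=n+1,\qquad \lambda=\lambda_d.
\]
For large $N$ we have $s\le K_1\le N^{1-\eta/3}$. The definition of $K_1$ gives
\begin{equation}\label{e:Lstar}
\frac L2\le L_*=\frac{n(\alpha+s)\sqrt{1+\delta}}{2N\varrho}\le\Big(1-\frac\delta2\Big)L,
\end{equation}
and \eqref{e:par} holds.

Let $A_1$ be diagonal with entries $\psi^{-1}(\max\{\xi_i,1\})$ for $i=n,n-1,\dots,0$. Let $V$ be an $N\times N$ diagonal matrix with iid entries uniform on $[0,N^{-10}]$, and let $b$ be uniform on the unit sphere. Take $V$, $b$ and $X$ independent, and put
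\[
A=\sigma^2\big((A_1\oplus0)+V\big),\qquad M_0=(A_1\oplus0)+H,\qquad M=M_0+V.
\]
We have $\|A_1\|=\psi^{-1}(\Lambda)\le\sigma^{-2}-(\varrho^2-\Lambda)\le\sigma^{-2}-\delta$, so $0\le A\le I$. The suprema $S_j^j$ and $S_{w,j}^j$ dominate the corresponding averages over $V$ and $b$. We claim that Condition \ref{cond} holds with probability $1-o(1)$, with $C_1$ absolute.

\emph{Property (a).} We use Minami's estimate in the form of \cite[Corollary 2.4]{CGK}. If a fixed Hermitian $N\times N$ matrix is perturbed by independent diagonal entries with densities at most $\rho$, then an interval $J$ contains two or more eigenvalues with probability at most $\frac12(\rho N|J|)^2$. Here $\rho=N^{10}$, and $\|M\|\le N^2$ w.o.p. Cover $[0,N^2]$ by $O(N^{27})$ intervals of length $2N^{-25}$, consecutive ones overlapping by half. A gap smaller than $N^{-25}$ then has probability $O(1/N)$.

Given $M$, the masses of $\mu$ have the law of $|Z_l|^2/\sum_k|Z_k|^2$, with $Z_k$ iid standard normal. The denominator is at most $2N$ w.o.p., and $\mathbb P(|Z_l|^2<2N^{-5})\le CN^{-5/2}$. A union bound gives (a).

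\emph{Property (b).} We apply Lemma \ref{l:spiked} to $M_0$, with $1/2$ in place of $\delta$. Adding $V$ moves each eigenvalue by at most $N^{-10}=o(\omega\lambda)$.

Let $\xi_i\le1+2\omega$ and put $t=\omega_i/10$. Put $x=\xi_i$ if $\xi_i\le1/2$, and $x=(1-\omega_i/2)\xi_i$ otherwise. Then $[x,(1+t)x]$ lies in $[\lambda,1]$, and its $N^{-10}$-neighborhood lies in $I_i$. By \eqref{e:xi} we have $N\sqrt{\xi_i}\ge v_id/(6L_*)$. Lemma \ref{l:spiked}(2) therefore shows that the number of eigenvalues of $M$ in $I_i\cap[0,1+N^{-10}]$ is at least
\begin{equation}\label{e:count}
C^{-1}N\omega_i^3\sqrt{\xi_i}\ge N^{\eta/2}v_i>i+1.
\end{equation}
We can thus choose $y_0,y_1,\dots$ in turn, each different from its predecessors.

For $\xi_i>1+2\omega$, let $y_i$ be the $(n+1-i)$th largest eigenvalue of $M$. By Lemma \ref{l:spiked}(3), it lies in $I_i$ and exceeds $1+\omega$. Since the spectrum is simple by (a), all the $y_i$ are distinct.

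\emph{Property (c).} The bound on $b^*M^{-1}b$ follows from $M\ge M_0$ and Lemma \ref{l:spiked}(1), applied conditionally on $b$. If $v_i\le\omega^{-1/4}$, then $\xi_i\le12\lambda\omega^{-1/2}=o(1)$, so \eqref{e:count} applies. Given $M$, a set of $q\ge N^{\eta/2}$ eigenvalues has $\mu$-mass at least $q/(4N)$ w.o.p. Hence $\mu(I_i)\ge C^{-1}v_i^{-6}\sqrt{\xi_i}$. This proves the claim.

Since $\lambda/\Lambda\to0$, we have $n\log\Theta=(1+o(1))L_*$. Lemma \ref{l:lower} and \eqref{e:Lstar} now give, with probability $1-o(1)$,
\[
\frac{\|r_k\|_{w^{-1}}}{\|r_0\|_{w^{-1}}}\ge c_1e^{\delta L/3}\epsilon>\epsilon\qquad\text{for all }k\le(1-\delta)n.
\]
Hence $S_{w,j}\ge(1-2\delta-o(1))K_1$. The spectrum of $M$ lies in $[N^{-2},N^2]$ w.o.p., so the ratio in the $\ell^2$ norm is at least $N^{-2}$ times the ratio above. If $L/\log N\to\infty$, it too exceeds $\epsilon$, and the same lower bound holds for $S_j$.

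\medskip\noindent\textbf{Conclusion.}
Letting $\delta\to0$ gives the lower bound $(1-o(1))K$ in (3). When $L\to\infty$, part (1) gives $S_{w,j}\le(1+o(1))U(L,\varrho)$. When $L/\log N\to\infty$, part (2) gives the same bound for $S_j$, because $\log\varrho=O(\log N)$. Lemma \ref{l:U} now yields the factor $5/4$ and the cases (a)--(d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
Assumption \eqref{e:range} holds for small $\eta$ and large $N$, and $2N/\alpha\sim N^{1-\gamma}/\sqrt c$. The order $N^{1-\gamma}$ for fixed $\epsilon$ follows from Theorem \ref{t:main}(1),(2) and $U(x,\rho)\le2Nx\rho/\alpha$.

Suppose that $\gamma<1/2$, or that $\gamma=1/2$ and $L\to\infty$. Then $\alpha^2=o(NL)$, so Lemma \ref{l:U} gives $U(x,\rho)=2Nx/\alpha$ in both upper bounds. For fixed $\epsilon$, take $\delta=1/(2+L)$. For $L\to\infty$, let $\delta\to0$ after $N\to\infty$.

If $\gamma>1/2$ and $L\to\infty$, then case (b) of Theorem \ref{t:main}(3) applies. Here $K_1=o(\alpha)$, so $K\sim\varrho K_0$.
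\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL} Axelsson O., Lindskog G., On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} \textbf{48} (1986), 499--523.

\bibitem{BBP} Baik J., Ben Arous G., P\'ech\'e S., Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} \textbf{33} (2005), 1643--1697.

\bibitem{BN} Benaych-Georges F., Nadakuditi R.R., The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} \textbf{227} (2011), 494--521.

\bibitem{BC} B\"urgisser P., Cucker F., Smoothed analysis of Moore--Penrose inversion, arXiv:1002.4690.

\bibitem{CGK} Combes J.-M., Germinet F., Klein A., Generalized eigenvalue-counting estimates for the Anderson model, \emph{J. Stat. Phys.} \textbf{135} (2009), 201--216, arXiv:0804.3202.

\bibitem{CC} Cortild D., Cartis C., From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

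\bibitem{CG} Cullum J., Greenbaum A., Relations between Galerkin and norm-minimizing iterative methods for solving linear systems, \emph{SIAM J. Matrix Anal. Appl.} \textbf{17} (1996), 223--247.

\bibitem{DMT} Deift P., Menon G., Trogdon T., On the condition number of the critically-scaled Laguerre unitary ensemble, arXiv:1507.00750.

\bibitem{DT} Deift P., Trogdon T., The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic, arXiv:1901.09007.

\bibitem{DK} Demmel J., Kahan W., Accurate singular values of bidiagonal matrices, \emph{SIAM J. Sci. Statist. Comput.} \textbf{11} (1990), 873--912.

\bibitem{DMMM} Derezi\'nski M., Mahoney M.W., Meyer R.A., Musco C., From smoothed analysis to backward error: The power of adaptive perturbations, arXiv:2611.18545.

\bibitem{DiT} Ding X., Trogdon T., The conjugate gradient algorithm on a general class of spiked covariance matrices, arXiv:2106.13902.

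\bibitem{DE} Dumitriu I., Edelman A., Matrix models for beta ensembles, \emph{J. Math. Phys.} \textbf{43} (2002), 5830--5847.

\bibitem{G79} Greenbaum A., Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} \textbf{33} (1979), 181--193.

\bibitem{HS} Hestenes M.R., Stiefel E., Methods of conjugate gradients for solving linear systems, \emph{J. Research Nat. Bur. Standards} \textbf{49} (1952), 409--436.

\bibitem{I} Ingham A.E., A note on Fourier transforms, \emph{J. London Math. Soc.} \textbf{9} (1934), 29--32.

\bibitem{KV} Kuijlaars A.B.J., Van Assche W., The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients, \emph{J. Approx. Theory} \textbf{99} (1999), 167--197.

\bibitem{LVX} Li Y., Valk\'o B., Xu J., Soft edge limit of the Laguerre beta-ensemble at the lower edge, arXiv:2607.08536.

\bibitem{MT} Menon G., Trogdon T., Smoothed analysis for the conjugate gradient algorithm, \emph{SIGMA} \textbf{12} (2016), 109, arXiv:1605.06438.

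\bibitem{MMS} Musco C., Musco C., Sidford A., Stability of the Lanczos method for matrix function approximation, arXiv:1708.07788.

\bibitem{PT} Paquette E., Trogdon T., Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices, \emph{Comm. Pure Appl. Math.} \textbf{76} (2023), 1085--1136, arXiv:2007.00640.

\bibitem{RR} Ram\'irez J.A., Rider B., Diffusion at the random matrix hard edge, \emph{Comm. Math. Phys.} \textbf{288} (2009), 887--906.

\bibitem{ST} Spielman D.A., Teng S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} \textbf{51} (2004), 385--463.

\bibitem{V} Vershynin R., \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
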